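# Minimum Bayes Risk Decoding with a Black-Box Kernel Utility Reaches Its $n^{-1/2}$ Rate in $\Theta(n^{3/2})$ Utility Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Bayes Risk (MBR) decoding compares $n$ sampled outputs in pairs, at a cost of $n^2$ calls to a utility function. For a bounded positive-definite kernel utility, its regret against the best candidate is known to be $O(n^{-1/2})$. We show that, when the kernel is a black box, $\Theta(n^{3/2})$ calls are necessary and sufficient in the worst case to reach this expected regret.

The upper bound follows from a more general result. Suppose that a $[0,1]$-valued utility is within root-mean-square error $\sigma$, for each candidate, of an inner product of two embeddings of norm at most one. The embeddings may be different, unknown and infinite-dimensional. With $h$ candidates, a reference sampler and $T$ black-box calls, we prove that the minimax expected regret is
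$$\Theta\Big(\min\Big\{1,\ \frac hT+\sqrt{\frac{\log h}{T}}+\sigma\sqrt{\frac hT}\Big\}\Big).$$
A single decoder, which is not told $\sigma$, attains this rate. The upper and lower bounds match up to absolute constants.

## 1 Introduction

Minimum Bayes Risk (MBR) decoding (Kumar and Byrne, 2004) returns the candidate with the highest average utility against references drawn from a model. It improves as the sample grows, especially with neural utilities (Eikema and Aziz, 2022; Freitag et al., 2022). Ichihara et al. (2025) gave a theoretical account of this behavior: for a kernel utility, $n$ references yield error $O(n^{-1/2})$, however large the output space is.

In practice the bottleneck is often the $n^2$ utility calls, each of which may run a neural network. Pruning (Cheng and Vlachos, 2023), sequential halving (Jinnai and Ariu, 2024) and matrix completion (Trabelsi et al., 2024) all reduce this cost in experiments. To our knowledge, no black-box method has been shown to keep the $n^{-1/2}$ rate with $o(n^2)$ calls for all kernel utilities. Ichihara et al. leave the joint analysis of samples and computation as future work.

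We determine the optimal trade-off between regret and utility calls.

> **Theorem (Cost of MBR Decoding; Informal).** Suppose that a black-box utility with values in $[0,1]$ is within error $\sigma$ of an inner product of embeddings of norm at most one. For small $\varepsilon$, the worst-case number of calls needed to come within $\varepsilon$ of the best of $h$ candidates, in expectation, is
> $$\Theta\Big(\frac h\varepsilon+\frac{\log h}{\varepsilon^2}+\frac{\sigma^2h}{\varepsilon^2}\Big).$$

Treating the candidates as unrelated bandit arms costs $\Theta(h/\varepsilon^2)$. The theorem shows that this product is paid only for the part of the utility that is not an inner product.

Our contributions are as follows.

- We give a decoder whose regret bound applies to every bounded utility and adapts to its best inner-product approximation (Theorem 1). It needs no symmetry, positive definiteness, rank bound or incoherence.
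- For exact inner products, $n$ references and $O(h\sqrt n+n\log h)$ calls keep the $n^{-1/2}$ rate (Corollary 1).
- We prove that all three terms above are necessary (Theorem 2). We also prove that $\Omega(n^{3/2})$ calls are necessary in the standard setting, with a kernel utility and $n$ sampled candidates (Theorem 3).

## 2 Background and Notations

We fix an input and let $\mathcal Y$ be the countable set of outputs. A utility is a function $u:\mathcal Y\times\mathcal Y\to[0,1]$. For a distribution $P$ on $\mathcal Y$, write
$$u_P(y)=\mathbb E_{y'\sim P}\,u(y,y').$$
All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 2.1 MBR Decoding

Let $\mathcal H$ be a list of $h\ge2$ candidates, and let $\widehat P$ be the empirical distribution of $n$ independent references from $P_{\rm model}$. Exhaustive MBR decoding maximizes $u_{\widehat P}$ over $\mathcal H$, using $hn$ calls. In the standard setting, $\mathcal H$ is the list of references itself.

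### 2.2 Budgeted MBR Decoding

A *decoder with budget $T$* holds the candidates and may draw independent references from $P$. It may call $u$ on at most $T$ pairs of hypotheses that it holds, chosen adaptively and with randomization. It then returns a candidate $\hat y$.

The utility is a *black box*: the decoder refers to hypotheses by their indices and learns about them only through calls.

Two choices of $P$ are of interest. With $P=P_{\rm model}$, the target is the model's expected utility. With $P=\widehat P$, the decoder resamples a fixed pool, and the target is the objective of exhaustive MBR decoding.

## 3 Analysis of Budgeted MBR Decoding

### 3.1 Problem Setting

We study
$$\mathrm{Regret}_T:=\max_{y\in\mathcal H}u_P(y)-u_P(\hat y).$$
Ichihara et al. (2025) state their bounds against the best output $y^*\in\mathcal Y$. Their proof uses $u_{\widehat P}(y^*)\le u_{\widehat P}(\hat y)$, which is guaranteed only when $y^*$ is a candidate. We therefore compare with the best candidate.

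> **Assumption 1 ($(\gamma,\sigma)$-Factorization).** There are maps $\alpha,\beta$ into a real Hilbert space, with $\|\alpha(y)\|\le\gamma$ and $\|\beta(y')\|\le1$, such that for every $y\in\mathcal H$,
> $$\mathbb E_{y'\sim P}\big(u(y,y')-\langle\alpha(y),\beta(y')\rangle\big)^2\le\sigma^2 .$$

The decoder is given none of $\alpha,\beta,\gamma,\sigma$. The assumption covers the following cases.

- A positive-definite kernel with values in $[0,1]$ satisfies it with $(1,0)$. This includes both the inner-product assumption and the kernel assumption of Ichihara et al.
- A utility matrix that is entrywise within $\sigma$ of a rank-$d$ matrix with entries in $[-1,1]$ satisfies it with $(\sqrt d,\sigma)$, by John's theorem (see Linial et al., 2007). Trabelsi et al. (2024) report approximately low-rank utility matrices for MetricX and chrF.
- Every utility satisfies it with $(0,1)$.

### 3.2 The Analysis of $\mathrm{Regret}_T$

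The main step is to estimate the utilities of all candidates against one reference while calling $u$ on very few of them.

Fix a sublist $R\subseteq\mathcal H$ of size $r$ and a positive probability vector $\rho$ on $R$. We work in $L^2(\rho)$, with norm $\|g\|^2=\sum_y\rho(y)g(y)^2$. The *column* of a reference $y'$ is $f=u(\cdot,y')\in[0,1]^R$. Reading a whole column takes $r$ calls.

**Learning subspaces from a pilot sample.** Let $s=2^L$ for an integer $L\ge0$. Read the columns $f_1,\dots,f_s$ of $s$ independent references, and put
$$Sg=\sum_{j=1}^s\langle f_j,g\rangle f_j,\qquad \tau=\operatorname{tr}S^{1/2}.$$
For $0\le\ell\le L$, let $\Pi_\ell$ be the orthogonal projection onto the eigenvectors of $S^{1/2}$ with eigenvalue greater than $\tau2^{-\ell}$. Let $k_\ell$ be its rank. In particular, $\Pi_0=0$.

> **Lemma 1 (Quality of the Learned Subspaces).** We always have $\sum_{\ell=0}^L2^{-\ell}k_\ell\le2$. Under Assumption 1, the column $f$ of a fresh reference satisfies
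> $$\mathbb E\sum_{\ell=0}^L2^\ell\|f-\Pi_\ell f\|^2\le48\gamma^2+96s\sigma^2,$$
> where the expectation is over the pilot and $f$.

The proof is in Appendix C. The first sum will control the cost of our estimator and the second its variance. When $\sigma=0$, neither bound grows with the number of levels.

**Estimating a column from a few entries.** For a fresh column $f$, define approximations $g_0,\dots,g_{L+1}$. Set $g_0=0$ and $g_{L+1}=f$. For $1\le\ell\le L$, set $g_\ell=0$ if $k_\ell=0$, and otherwise proceed as follows.

1. Take an orthonormal basis $(\psi_a)$ of the range of $\Pi_\ell$, and let $\kappa(y,\cdot)=\sum_a\psi_a(y)\psi_a(\cdot)$.
2. Draw $4k_\ell$ candidates independently, choosing $y$ with probability $\rho(y)\kappa(y,y)/k_\ell$. For each, call $u$ to obtain $f(y)$, and form
$$\xi=\frac{k_\ell\,\big(f(y)-g_{\ell-1}(y)\big)}{\kappa(y,y)}\,\kappa(y,\cdot).$$
3. Let $\bar\xi$ be the average of these vectors. Let $g_\ell$ be $\Pi_\ell g_{\ell-1}+\bar\xi$, with each entry clipped to $[0,1]$.

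Draw an independent level $\Lambda\in\{0,\dots,L\}$ with $\Pr(\Lambda\ge\ell)=2^{-\ell}$. Compute only $g_0,\dots,g_{\Lambda+1}$, never calling the same entry twice, and return
$$Z=\sum_{\ell=0}^{\Lambda}2^\ell(g_{\ell+1}-g_\ell).$$

> **Lemma 2 (Unbiased Column Estimator).** Given the pilot, $Z(y)$ has mean $u_P(y)$ and $|Z(y)|\le2s$ for all $y\in R$. Given the pilot, computing $Z$ takes at most $16+r/s$ calls in expectation, and never more than $r$. Under Assumption 1, averaging also over the pilot,
> $$\mathbb E\|Z\|^2\le96\gamma^2+192s\sigma^2 .$$

The proof is in Appendix D. For a kernel and $s\approx r$, a constant expected number of calls thus gives an unbiased estimate of all $r$ expected utilities, with constant average variance.

**Confidence intervals.** Lemma 2 controls only the average variance, and the best candidate may be atypical. We therefore attach an interval to each candidate.

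The procedure $\mathsf{Score}(R,\rho,t)$ takes an integer $t\ge1$. Let $s$ be the largest power of two not exceeding $\min\{r,t\}$, and let $N=st$. Draw one pilot, and then conditionally independent copies $Z_1,\dots,Z_N,Z'_1,\dots,Z'_N$ of $Z$. Return
$$\eta=\frac2N\Big(4s^2+\sum_{j}\|Z_j\|^2\Big)^{1/2},\qquad c(y)=\frac1N\sum_jZ'_j(y),\qquad w(y)=\frac1{N^2\eta}\sum_jZ'_j(y)^2 .$$
If the copies would need more than $68rt$ calls, abort and return $c\equiv w\equiv\frac12$ and $\eta=1/t$. Write $\bar w=\sum_y\rho(y)w(y)$ and
$$\epsilon(r,t)=\frac{1+\gamma}t+\frac{\gamma}{\sqrt{rt}}+\frac\sigma{\sqrt t}.$$

> **Lemma 3 (Intervals for All Candidates).** $\mathsf{Score}$ makes at most $69rt$ calls. For every $y\in R$ there is a random variable $X(y)\ge0$ with $\mathbb E\,e^{X(y)}\le3$ and
> $$|c(y)-u_P(y)|\le w(y)+\eta X(y).$$
> Under Assumption 1, both $\mathbb E\bar w$ and $(\mathbb E\eta^2)^{1/2}$ are $O(\epsilon(r,t))$.

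The proof is in Appendix E.

**Upper bound of $\mathrm{Regret}_T$.** The decoder first shrinks the candidate list. It then shifts weight toward the candidates whose intervals are still wide. Each run of $\mathsf{Score}$ uses fresh randomness.

> **Algorithm 1.** Let $q=\lfloor T/(3000h)\rfloor$, $K=\lceil\log_2\log_2h\rceil$ and $J=\lceil16\log_2h\rceil$. If $q=0$, return any candidate. Otherwise set $R_0=\mathcal H$.
>
> 1. *Halving.* For $i=0,\dots,K-1$, run $\mathsf{Score}$ on $R_i$ with uniform $\rho$ and $t_i=\lceil q2^i/(i+1)^2\rceil$. Let $R_{i+1}$ consist of the $\lceil|R_i|/2\rceil$ candidates with the largest $c+w$.
> 2. *Reweighting.* Give each member of $R_K$ weight one. For $j=1,\dots,J$, run $\mathsf{Score}(R_K,\rho_j,q)$ with $\rho_j$ proportional to the weights, obtaining $c_j,w_j,\eta_j$. Then double the weight of every $y$ with $w_j(y)>8\bar w_j$.
> 3. Return the member $y$ of $R_K$ for which the median of $c_1(y),\dots,c_J(y)$ is largest.

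> **Theorem 1 (Regret Bound for Budgeted MBR Decoding).** Algorithm 1 makes at most $T$ calls. For every pair $(\gamma,\sigma)$ for which Assumption 1 holds,
> $$\mathbb E[\mathrm{Regret}_T]=O\Big(\frac{(1+\gamma)h}{T}+\gamma\sqrt{\frac{\log h}T}+\sigma\sqrt{\frac hT}\Big).$$

The proof is in Appendix F. Taking $(\gamma,\sigma)=(0,1)$ recovers the bandit rate $O(\sqrt{h/T})$ for every utility. The decoder therefore loses only a constant factor in the worst case when there is no structure to find.

### 3.3 On the Effect of the Number of References

Saving calls does not require extra samples from the model.

> **Corollary 1 (The Same Rate with Fewer Calls).** Suppose that $u(y,y')=\langle\alpha(y),\beta(y')\rangle$ on $\mathcal Y\times\mathcal Y$, with $\|\alpha\|,\|\beta\|\le1$. Draw $n$ references from $P_{\rm model}$, and let $\mathcal H$ be any $h$ candidates, possibly depending on them. Run Algorithm 1 with $P=\widehat P$ and $T=\lceil h\sqrt n+n\log h\rceil$. Its expected regret under $P_{\rm model}$ is $O(n^{-1/2})$.

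The proof is in Appendix F. In the standard setting, this budget is $O(n^{3/2})$.

The guarantee transfers to the human distribution as in Ichihara et al. (2025, Lemma 3). If $|u(y,y')-u(y,y'')|\le C(y',y'')$ for all $y,y',y''$, then each expected utility changes by at most the Wasserstein distance with cost $C$. The expected regret under $P_{\rm human}$ is then at most $O(n^{-1/2})+2\,\mathrm{WD}(P_{\rm human},P_{\rm model})$.

## 4 Analysis of Lower Bounds

We now show that Theorem 1 cannot be improved at the normalization $\gamma=1$.

> **Theorem 2 (Minimax Lower Bound).** Let $h\ge2$, $T\ge1$ and $\sigma\in[0,1]$. For every decoder with budget $T$, there is an instance with $h$ candidates that satisfies Assumption 1 with $(1,\sigma)$ and has
> $$\mathbb E[\mathrm{Regret}_T]=\Omega\Big(\min\Big\{1,\ \frac hT+\sqrt{\frac{\log h}T}+\sigma\sqrt{\frac hT}\Big\}\Big).$$

The proof is in Appendix G. Its instances are asymmetric, and their candidates are unrelated to the reference distribution. One might hope that the standard setting is easier, since there the decoder can exploit positive definiteness and compare candidates with each other. The term $h/T$ nevertheless remains.

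> **Theorem 3 (Lower Bound for Kernels with Sampled Candidates).** For all $n\ge2$ and $T\ge1$, there are a positive-definite kernel $u$ with values in $[0,1]$ and a distribution $P$ with the following property. If $\mathcal H$ consists of $n$ independent draws from $P$, then every decoder with budget $T$ has
> $$\mathbb E[\mathrm{Regret}_T]=\Omega(\min\{1,n/T\}).$$

The proof is in Appendix H. The decoder may draw further references and may call $u$ on any pair.

## 5 Performance Comparison

**Optimal number of calls.** Comparing the upper and lower bounds term by term gives the following.

> **Corollary 2 (Call Complexity).**
>
> 1. There is an absolute constant $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $\sigma\in[0,1]$. The least budget that guarantees expected regret at most $\varepsilon$ on all $(1,\sigma)$-instances with $h$ candidates is $\Theta(h/\varepsilon+\log h/\varepsilon^2+\sigma^2h/\varepsilon^2)$.
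> 2. For $[0,1]$-valued positive-definite kernels with $n$ sampled candidates, the minimax expected regret is $\Theta(n/T)$ when $n\le T\le n^2/\log n$. Expected regret of order $n^{-1/2}$ takes $\Theta(n^{3/2})$ calls.

For $h=n$ and $\varepsilon=n^{-1/2}$, the first part gives $\Theta(n^{3/2}+\sigma^2n^2)$. The full saving therefore survives an approximation error as large as $n^{-1/4}$, far above the target regret.

The second part can also be read with the budget fixed. Exhaustive MBR decoding can process $T^{1/2}$ samples, with regret bound $O(T^{-1/4})$. Algorithm 1 can process $T^{2/3}$ samples, with regret $O(T^{-1/3})$ against this larger pool.

**Comparison with sample averages.** Reference subsampling (Eikema and Aziz, 2022) and correlated sequential halving (Jinnai and Ariu, 2024) begin by ranking all candidates on a common set of references. This first step already loses the optimal rate.

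> **Observation 1.** Let $h$ be even. Suppose that a decoder averages the utility of every candidate over the same $t$ independent references, for a fixed $1\le t\le T/h$, and discards the lower half. Then its expected regret is $\Omega(\sqrt{h/T})$ for some candidate list, some $P$ and some kernel of rank two.

To see this, give half of the candidates the feature $e_1$ and half the feature $e_2$, where $e_1,e_2$ are orthonormal. Let a reference have feature $e_1$ with probability $\frac12+\frac1{4\sqrt t}$, and $e_2$ otherwise. If fewer than half of the references have feature $e_1$, the regret is $1/(2\sqrt t)$. The probability of this event is positive for each $t$, and it has a positive limit by the central limit theorem. It is therefore bounded below.

## 6 Conclusions

We determined, up to absolute constants, the minimax regret of black-box MBR decoding for utilities that are approximately bounded inner products. For kernel utilities, the $n^{-1/2}$ guarantee of exhaustive decoding costs $\Theta(n^{3/2})$ calls. The saving comes from a factorization that the decoder never sees, and it does not require the utility to be symmetric.

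## 7 Limitations

**Assumptions.** Theorem 1 applies to any bounded utility, but it improves on the bandit rate only when $\gamma$ and $\sigma$ are small enough. We do not bound these parameters for any particular neural metric. The matching lower bound is proved for $\gamma=1$. The lower bounds concern black-box access only. When the embeddings are available, averaging them takes linear time (Vamvas and Sennrich, 2024).

**Aspects not considered.** Our bounds hold in expectation and compare with the best candidate, so they say nothing about the quality of the candidate list. We count utility calls and do not optimize the polynomial-time linear algebra between them. The constants are large and we ran no experiments. We therefore claim no speed-up at the sample sizes used today.

## References

- A. Argyriou, T. Evgeniou and M. Pontil. 2008. Convex multi-task feature learning. *Machine Learning*.
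- E. Arias-Castro, E. Candès and M. Davenport. 2013. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- T. Baharav and D. Tse. 2019. Ultra fast medoid identification via correlated sequential halving. *NeurIPS*.
- O. Catoni. 2012. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP, Probabilités et Statistiques*.
- J. Cheng and A. Vlachos. 2023. Faster minimum Bayes risk decoding with confidence-based pruning. *EMNLP*.
- B. Eikema and W. Aziz. 2022. Sampling-based approximations to minimum Bayes risk decoding for neural machine translation. *EMNLP*.
- E. Even-Dar, S. Mannor and Y. Mansour. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
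- M. Freitag, D. Grangier, Q. Tan and B. Liang. 2022. High quality rather than high model probability: minimum Bayes risk decoding with neural metrics. *TACL*.
- Y. Freund. 1995. Boosting a weak learning algorithm by majority. *Information and Computation*.
- M. Giles. 2008. Multilevel Monte Carlo path simulation. *Operations Research*.
- Y. Ichihara, Y. Jinnai, K. Ariu, T. Morimura and E. Uchibe. 2025. Theoretical guarantees for minimum Bayes risk decoding. arXiv:2502.12685.
- Y. Jinnai and K. Ariu. 2024. Hyperparameter-free approach for faster minimum Bayes risk decoding. *Findings of ACL*.
- D. Krieg. 2019. Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation*.
- S. Kumar and W. Byrne. 2004. Minimum Bayes-risk decoding for statistical machine translation. *HLT-NAACL*.
- N. Linial, S. Mendelson, G. Schechtman and A. Shraibman. 2007. Complexity measures of sign matrices. *Combinatorica*.
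- A. Mazumdar and B. Saha. 2017. Query complexity of clustering with side information. *NeurIPS*.
- R. Meyer, C. Musco, C. Musco and D. Woodruff. 2021. Hutch++: optimal stochastic trace estimation. *SOSA*.
- C. Musco and D. Woodruff. 2017. Sublinear time low-rank approximation of positive semidefinite matrices. *FOCS*.
- C. Oates, M. Girolami and N. Chopin. 2017. Control functionals for Monte Carlo integration. *JRSS B*.
- C.-H. Rhee and P. Glynn. 2015. Unbiased estimation with square root convergence for SDE models. *Operations Research*.
- N. Srebro and A. Shraibman. 2005. Rank, trace-norm and max-norm. *COLT*.
- E. Tolochinsky, Y. Tenzer and Y. Romano. 2026. Valid best-model identification for LLM evaluation via low-rank factorization. arXiv:2605.10405.
- F. Trabelsi, D. Vilar, M. Finkelstein and M. Freitag. 2024. Efficient minimum Bayes risk decoding using low-rank matrix completion algorithms. arXiv:2406.02832.
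- A. Tsybakov. 2009. *Introduction to Nonparametric Estimation*. Springer.
- J. Vamvas and R. Sennrich. 2024. Linear-time minimum Bayes risk decoding with reference aggregation. arXiv:2402.04251.

## Appendix A: Related Works

**Faster MBR decoding.** Jinnai and Ariu (2024) adapt the medoid algorithm of Baharav and Tse (2019). Their guarantee concerns exact identification and involves an instance-dependent constant. Median elimination (Even-Dar et al., 2006) uses $O(h/\varepsilon^2)$ calls in the worst case, which is quadratic at $h=n$ and $\varepsilon=n^{-1/2}$.

The closest methods in spirit use low-rank structure. Trabelsi et al. (2024) complete the utility matrix by alternating least squares and evaluate the result empirically. Tolochinsky et al. (2026) combine low-rank predictions with valid confidence intervals to find the best row of a matrix of model scores.

**Techniques.** The parameter $\gamma$ bounds the max norm, also called the $\gamma_2$ norm, of the factorized part (Srebro and Shraibman, 2005; Linial et al., 2007). Removing a learned component and sampling the remainder is a classical form of variance reduction. It underlies kernel control variates (Oates et al., 2017) and the improvement from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ in trace estimation (Meyer et al., 2021). Musco and Woodruff (2017) approximate positive semidefinite matrices from a sublinear number of entries.

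The recursion for $g_\ell$ follows Krieg (2019), where the basis is known in advance. The random level is the device of Rhee and Glynn (2015) for multilevel Monte Carlo (Giles, 2008). The operator $S^{1/2}/\tau$ appears in multi-task feature learning (Argyriou et al., 2008). Our intervals follow the method of Catoni (2012), and the two stages of Algorithm 1 adapt median elimination and boosting (Freund, 1995). The main new ingredient is Lemma 1, which lets these tools work with learned subspaces and without logarithmic loss.

The lower bounds draw on arguments for bandits (Auer et al., 2002), adaptive sensing (Arias-Castro et al., 2013) and same-cluster queries (Mazumdar and Saha, 2017). The term $\sigma\sqrt{h/T}$ is the usual bandit lower bound, rescaled.

## Appendix B: Useful Lemmas

We use the following standard facts. For (B3) and (B4), see Tsybakov (2009, Chapter 2).

**(B1)** The trace norm and the Hilbert–Schmidt norm satisfy $\|AB\|_*\le\|A\|_{\rm HS}\|B\|_{\rm HS}$. Also $|\operatorname{tr}(VM)|\le\|M\|_*$ when $V$ has operator norm at most one.

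**(B2)** For $|x|\le\frac12$, we have $e^{x-x^2}\le1+x$.

**(B3)** We have $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{KL}\le\chi^2$.

**(B4) (Assouad's lemma.)** Let $\omega$ be uniform on $\{\pm1\}^d$, and let $\omega^i$ be $\omega$ with coordinate $i$ flipped. Every estimator of $\omega$ from data with law $\mathbb P_\omega$ has expected Hamming error at least $\frac12\sum_i\big(1-\mathbb E_\omega\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^i})\big)$.

## Appendix C: Proof of Lemma 1

If $\tau=0$, all the ranks vanish. Otherwise, an eigenvalue $z$ of $S^{1/2}$ contributes $\sum_{\ell:\,2^{-\ell}<z/\tau}2^{-\ell}\le2z/\tau$ to $\sum_\ell2^{-\ell}k_\ell$. Summing over the eigenvalues proves the first claim.

For the second claim, put $f_0=f$. Let $F:\mathbb R^{s+1}\to L^2(\rho)$ have columns $f_0,\dots,f_s$, and define
$$G=F^*F,\qquad m_j=(G^{1/2})_{jj}\ge0,\qquad Q=\sum_{\ell=0}^L2^\ell\|f-\Pi_\ell f\|^2 .$$
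The variables $m_0,\dots,m_s$ are exchangeable.

**Step 1: the vector $m$ is short.** Write $F=AB+\Delta$, where $(Av)(y)=\langle\alpha(y),v\rangle$ and the columns of $B$ are the $\beta$-embeddings of the $s+1$ references. By Assumption 1,
$$\|A\|_{\rm HS}\le\gamma,\qquad\mathbb E\|\Delta\|_{\rm HS}^2\le(s+1)\sigma^2 .$$
Let $D=\operatorname{diag}(m)$. The polar decomposition gives $G^{1/2}=V^*F$ for a partial isometry $V$. By (B1),
$$\|m\|_2^2=\operatorname{tr}(V^*FD)\le\|A\|_{\rm HS}\|BD\|_{\rm HS}+\|\Delta\|_{\rm HS}\|D\|_{\rm HS}\le(\gamma+\|\Delta\|_{\rm HS})\|m\|_2 .$$
Hence
$$\mathbb E\|m\|_2^2\le2\gamma^2+4s\sigma^2. \tag{1}$$

**Step 2: a leave-one-out inequality.** Let $\nu$ be the spectral measure of $G^{1/2}$ at the coordinate vector with index $0$. It is a probability measure on $[0,\infty)$ with mean $m_0$.

For $\theta>0$, let $x=x(\theta)=\langle f,(S+\theta^2)^{-1}f\rangle$. Since $FF^*=S+f\otimes f$, the Sherman–Morrison formula gives
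$$\frac x{1+x}=\langle f,(FF^*+\theta^2)^{-1}f\rangle=\big(G(G+\theta^2)^{-1}\big)_{00}=\int\frac{z^2}{z^2+\theta^2}\,d\nu(z).$$
By Jensen's inequality,
$$\frac1{1+x}=\int\frac{d\nu(z)}{1+z^2/\theta^2}\ge\int\frac{d\nu(z)}{(1+z/\theta)^2}\ge\frac1{(1+m_0/\theta)^2}.$$
Thus $1+x\le2+2m_0^2/\theta^2$, and so $(x-1)_+\le2m_0^2/\theta^2$. We also have $\min\{x,1\}\le2x/(1+x)$. Adding these two bounds gives
$$\theta^2x(\theta)\le2\int\min\{z,\theta\}^2\,d\nu(z)+2m_0^2. \tag{2}$$

**Step 3: summing over the levels.** Suppose that $\tau>0$, and put $\theta_\ell=\tau2^{-\ell}$. On the kernel of $\Pi_\ell$, the eigenvalues of $S$ are at most $\theta_\ell^2$. Therefore
$$\|f-\Pi_\ell f\|^2\le2\theta_\ell^2\,x(\theta_\ell).$$
For every $z\ge0$, summing two geometric series gives
$$\sum_\ell2^\ell\min\{z,\theta_\ell\}^2=\tau\sum_\ell\min\{z^2/\theta_\ell,\ \theta_\ell\}\le4\tau z .$$
Together with (2) and $\sum_{\ell\le L}2^\ell\le2s$, this yields
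$$Q\le16\tau m_0+8sm_0^2. \tag{3}$$
If $\tau=0$, the pilot columns vanish and $m_0=\|f\|$, so (3) holds in that case too.

Since $S\preceq FF^*$, we have $\tau\le\operatorname{tr}G^{1/2}=\sum_jm_j$. Exchangeability and the Cauchy–Schwarz inequality now give
$$\mathbb E[\tau m_0]\le\frac{\mathbb E(\sum_jm_j)^2}{s+1}\le\mathbb E\|m\|_2^2,\qquad s\,\mathbb Em_0^2\le\mathbb E\|m\|_2^2 .$$
Hence $\mathbb EQ\le24\,\mathbb E\|m\|_2^2$, and (1) completes the proof. ∎

## Appendix D: Proof of Lemma 2

**Range and cost.** Every $g_\ell$ lies in $[0,1]^R$, so $|Z(y)|\le\sum_{\ell\le L}2^\ell\le2s$.

For $1\le\ell\le L$, the vector $g_\ell$ is computed with probability $2^{1-\ell}$ and needs at most $4k_\ell$ calls. The whole column is read with probability $1/s$. By Lemma 1, the expected cost is at most $16+r/s$. No entry is called twice, so the cost never exceeds $r$.

**Approximation errors.** Condition on the pilot and on $f$. For the analysis, generate all the $g_\ell$, independently of $\Lambda$.

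Suppose that $k_\ell>0$, and let $\delta=f-g_{\ell-1}$. We have $\|\kappa(y,\cdot)\|^2=\kappa(y,y)$. Therefore, given $g_{\ell-1}$,
$$\mathbb E\xi=\sum_y\rho(y)\delta(y)\kappa(y,\cdot)=\Pi_\ell\delta,\qquad\mathbb E\|\xi\|^2\le k_\ell\|\delta\|^2 .$$
So $\Pi_\ell g_{\ell-1}+\bar\xi$ has mean $\Pi_\ell f$ and total variance at most $\|\delta\|^2/4$. Clipping does not increase the distance to $f$.

Writing $\mathcal E_\ell=\mathbb E\|f-g_\ell\|^2$, we obtain
$$\mathcal E_\ell\le\|f-\Pi_\ell f\|^2+\tfrac14\mathcal E_{\ell-1}\qquad(1\le\ell\le L).$$
This also holds when $k_\ell=0$, and $\mathcal E_0=\|f-\Pi_0f\|^2$. Multiplying by $2^\ell$ and summing gives $\sum_{\ell=0}^L2^\ell\mathcal E_\ell\le2Q$, with $Q$ as in Appendix C.

**Mean and second moment.** The sequence $W_\ell=2^\ell\,\mathbb I(\Lambda\ge\ell)$ is a martingale with $W_0=1$ and $\mathbb E(W_\ell-W_{\ell-1})^2=2^{\ell-1}$. Summation by parts gives
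$$Z=f+\sum_{\ell=1}^L(W_\ell-W_{\ell-1})(f-g_\ell).$$
The martingale is independent of the $g_\ell$. Hence $\mathbb EZ=f$, and
$$\mathbb E\|Z\|^2=\|f\|^2+\sum_{\ell=1}^L2^{\ell-1}\mathcal E_\ell\le2Q .$$
Averaging over $f$ gives the stated mean. Averaging also over the pilot and applying Lemma 1 gives the second-moment bound. ∎

## Appendix E: Proof of Lemma 3

The pilot costs $sr\le rt$ calls, so the total is at most $69rt$. Define
$$X(y)=\big(|c(y)-u_P(y)|-w(y)\big)_+/\eta .$$
We first analyze the procedure without the abort rule.

**Coverage.** Let $\lambda=1/(N\eta)$. Then $\lambda\le1/(4s)$, so $|\lambda Z'_j(y)|\le\frac12$. Condition on the pilot and on $Z_1,\dots,Z_N$, which fixes $\lambda$. By (B2) and Lemma 2, for either sign,
$$\mathbb E\exp\frac{\pm(c(y)-u_P(y))-w(y)}{\eta}=\Big(e^{\mp\lambda u_P(y)}\,\mathbb E\,e^{\pm\lambda Z'_1(y)-\lambda^2Z'_1(y)^2}\Big)^N\le\Big(e^{\mp\lambda u_P(y)}\big(1\pm\lambda u_P(y)\big)\Big)^N\le1 .$$
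The variable $e^{X(y)}$ is the maximum of these two exponentials and $1$. Therefore $\mathbb Ee^{X(y)}\le3$.

**Width.** Let $v=\mathbb E[\|Z\|^2\mid\text{pilot}]$ and $\epsilon=\epsilon(r,t)$. Since $s>\min\{r,t\}/2$, Lemma 2 gives
$$\frac{\mathbb Ev}N\le\frac{96\gamma^2}{st}+\frac{192\sigma^2}t\le192\epsilon^2 .$$
It follows that $\mathbb E\eta^2=16/t^2+4\,\mathbb Ev/N=O(\epsilon^2)$.

Now condition on the pilot. Using $\|Z'_1\|^2\le4s^2$ and exchangeability, with the convention $0/0=0$,
$$4v\,\mathbb E\lambda^2=\mathbb E\frac{\|Z'_1\|^2}{4s^2+\sum_j\|Z_j\|^2}\le\mathbb E\frac{\|Z'_1\|^2}{\|Z'_1\|^2+\sum_j\|Z_j\|^2}\le\frac1{N+1}.$$
Given the pilot, we therefore have $\mathbb E\bar w=v\,\mathbb E\lambda\le\frac12\sqrt{v/N}$. Jensen's inequality gives $\mathbb E\bar w=O(\epsilon)$ unconditionally.

**The abort rule.** Given the pilot, the costs of the $2N$ copies are independent. Each is at most $r$ and has mean at most $17r/s$. Their sum has mean at most $34rt$ and variance at most $34r^2t$. By Chebyshev's inequality, the procedure aborts with probability at most $1/(34t)$.

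On an abort, $X\equiv0$, because $u_P(y)\in[0,1]$. So the rule cannot increase $\mathbb Ee^{X(y)}$. It adds at most $1/t$ to $\mathbb E\bar w$ and at most $1/t^2$ to $\mathbb E\eta^2$. ∎

## Appendix F: Proofs of Theorem 1 and Corollary 1

If $q=0$, then $h/T>1/3000$ and the bound is trivial. Assume that $q\ge1$, so that $q=\Theta(T/h)$. It suffices to bound the expected regret by $O(\epsilon_*)$, where
$$\epsilon_*=\frac{1+\gamma}q+\gamma\sqrt{\frac{\log h}{hq}}+\frac\sigma{\sqrt q}.$$
Lemma 3 applies to each run of $\mathsf{Score}$ conditionally on the earlier runs.

**Budget.** We have $\log_2h\le2^K\le\min\{h,2\log_2h\}$. For $i\le K$, the size $r_i=|R_i|=\lceil h/2^i\rceil$ therefore lies between $h/2^i$ and $2h/2^i$.

The halving stage costs at most
$$138h\sum_{i\ge0}\Big(\frac q{(i+1)^2}+2^{-i}\Big)\le552hq .$$
The reweighting stage costs at most $69Jr_Kq\le2346hq$. The total is at most $3000hq\le T$.

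**Halving.** Let $y^\circ$ be a best member of $R_i$. If it is discarded, then every retained $y$ satisfies
$$u_P(y^\circ)\le c(y)+w(y)+\eta X(y^\circ)\le u_P(y)+2w(y)+\eta X(y)+\eta X(y^\circ).$$
At least half of $R_i$ is retained. Averaging over the retained candidates gives
$$\max_{R_i}u_P-\max_{R_{i+1}}u_P\le4\bar w+\frac2{r_i}\sum_{y\in R_i}\eta X(y)+\eta X(y^\circ).$$
This also holds if $y^\circ$ is retained, since the left side is then zero.

We have $\mathbb EX(y)^2\le2\,\mathbb Ee^{X(y)}\le6$. By Lemma 3 and the Cauchy–Schwarz inequality, the expected loss in round $i$ is $O(\epsilon(r_i,t_i))$. Moreover,
$$\epsilon(r_i,t_i)\le\frac{(1+\gamma)(i+1)^2}{2^iq}+\frac{\gamma(i+1)}{\sqrt{hq}}+\frac{\sigma(i+1)}{2^{i/2}\sqrt q}.$$
The first and third terms are summable in $i$. The second terms sum to at most $\gamma K^2/\sqrt{hq}$, and $K^2=O(\sqrt{\log h})$. The total expected loss from halving is thus $O(\epsilon_*)$.

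**Reweighting.** Call round $j$ *wide* for $y$ if $w_j(y)>8\bar w_j$. By Markov's inequality, each round multiplies the total weight by at most $9/8$. The weight of $y$ never exceeds the total weight, so the number of rounds that are wide for $y$ is at most
$$\log_2h+J\log_2(9/8)\le J/4 .$$

Let $X^*=\max_{y\in R_K}J^{-1}\sum_jX_j(y)$. Successive conditioning gives $\mathbb E\exp\sum_jX_j(y)\le3^J$. Since $r_K\le2^J$, a union bound gives $\Pr(X^*>x)\le(6e^{-x})^J$. Hence $\mathbb E(X^*)^2=O(1)$.

Fix $y\in R_K$, and let $\tilde c(y)$ be the median of the $c_j(y)$. In at least $J/2$ rounds,
$$|\tilde c(y)-u_P(y)|\le|c_j(y)-u_P(y)| .$$
At most $J/4$ of these rounds are wide for $y$, and at most $J/8$ have $X_j(y)>8X^*$. At least $J/8$ rounds remain, and in each of them $|\tilde c(y)-u_P(y)|\le8\bar w_j+8\eta_jX^*$. Consequently,
$$\max_{y\in R_K}|\tilde c(y)-u_P(y)|\le\frac{64}J\sum_{j=1}^J(\bar w_j+\eta_jX^*).$$

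By Lemma 3 and the Cauchy–Schwarz inequality, the right side has expectation $O(\epsilon(r_K,q))$. This is $O(\epsilon_*)$, because $r_K\ge h/(2\log_2h)$. Maximizing $\tilde c$ loses at most twice the left side. This proves Theorem 1. ∎

**Proof of Corollary 1.** Condition on the references and the candidates. Assumption 1 holds for $\widehat P$ with $(1,0)$, so Theorem 1 bounds the expected regret under $\widehat P$ by $O(n^{-1/2})$.

Let $\mu$ and $\hat\mu$ be the means of $\beta$ under $P_{\rm model}$ and $\widehat P$. For every $y\in\mathcal Y$,
$$|u_{\widehat P}(y)-u_{P_{\rm model}}(y)|\le\|\hat\mu-\mu\| .$$
Since $\mathbb E\|\hat\mu-\mu\|^2\le1/n$, passing to $P_{\rm model}$ adds at most $2/\sqrt n$ to the expected regret. ∎

## Appendix G: Proof of Theorem 2

We give three families of instances. In each, the candidates are disjoint from the support of $P$, and $u$ vanishes except on (candidate, reference) pairs. Only such calls are informative. We describe hypotheses by their features, and distinct strings may share a feature.

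**The term $h/T$.** Choose a candidate $I$ uniformly. Each reference carries a bit that equals one with probability $p=\min\{1,h/(4T)\}$. The utility of $I$ is this bit, and all other utilities are zero. Assumption 1 holds with $(1,0)$.

Consider the run in which every answer is zero. It is independent of $I$, so it calls $I$ at most $T/h$ times in expectation and returns $I$ with probability $1/h$. The true run differs from it with probability at most $pT/h\le\frac14$. The decoder therefore misses $I$ with probability at least $\frac14$, and
$$\mathbb E[\mathrm{Regret}_T]\ge\tfrac14\min\{1,h/(4T)\}. \tag{4}$$

**The term $\sigma\sqrt{h/T}$.** A reference is a vector $\zeta\in\{\pm1\}^h$ of independent signs, and $u(y,\zeta)=(1+\sigma\zeta_y)/2$. Assumption 1 holds with $(1,\sigma)$, using the constant embeddings $\alpha=\frac12$ and $\beta=1$. All signs are unbiased except that of a uniformly chosen candidate $I$, which has mean $a=\frac14\min\{1,\sqrt{h/T}\}$.

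Let $\mathbb P_i$ be the law of the run when $I=i$, and let $\mathbb P_0$ be its law when all signs are unbiased. Let $T_i$ be the number of calls on candidate $i$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le-\tfrac12\log(1-a^2)\,\mathbb E_0T_i\le a^2\,\mathbb E_0T_i .$$
By (B3) and Jensen's inequality, the decoder returns $I$ with probability at most $1/h+\sqrt{a^2T/(2h)}\le\frac34$. A miss costs $\sigma a/2$, so
$$\mathbb E[\mathrm{Regret}_T]\ge\tfrac{\sigma}{32}\min\{1,\sqrt{h/T}\}. \tag{5}$$

**The term $\sqrt{\log h/T}$.** Let $d=\lfloor\log_2h\rfloor$. For $v\in\{\pm1\}^d$, put $\bar v=(v,0)/\sqrt d\in\mathbb R^{2d}$. The candidates have features $v$, and each $v$ occurs at least once. A reference is a unit vector $b\in\mathbb R^{2d}$, and
$$u(v,b)=\frac{1+\langle\bar v,b\rangle}2=\Big\langle\frac{(1,\bar v)}{\sqrt2},\frac{(1,b)}{\sqrt2}\Big\rangle .$$
Thus Assumption 1 holds with $(1,0)$.

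Choose $\omega\in\{\pm1\}^d$ uniformly. Let $b$ have density $1+a\langle\bar\omega,b\rangle$ with respect to the uniform law on the sphere, where $a=\frac1{20}\min\{1,\sqrt{d^3/T}\}$. Then $\mathbb Eb=a\bar\omega/(2d)$. The regret of $v$ is therefore $a/(2d^2)$ times its Hamming distance from $\omega$.

We now bound the information in one call $(v,b)$. Let $V$ be the span of the directions already called on this reference. The past determines the projection $z$ of $b$ onto $V$. If $\bar v\in V$, the call reveals nothing. Otherwise it is equivalent to observing $\xi=\langle e,b\rangle$, where $e$ is the normalized component of $\bar v$ orthogonal to $V$.

Under the uniform law, given the past, $b-z$ is uniform on a sphere of radius at most one in $V^\perp$. This space has dimension at least $d$. So $\xi$ has a symmetric conditional law $\nu$ with second moment at most $1/d$.

Under $\omega$, the conditional density of $\xi$ with respect to $\nu$ is
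$$\frac{1+a\langle\bar\omega,z+\xi e\rangle}{1+a\langle\bar\omega,z\rangle}=1+\xi\,\Phi(\bar\omega),\qquad\text{where}\quad\Phi(x)=\frac{a\langle x,e\rangle}{1+a\langle x,z\rangle}.$$
This density is at least $\frac13$. On the unit ball, $|\partial_i\Phi|\le2a(|e_i|+|z_i|)$. Flipping $\omega_i$ changes coordinate $i$ of $\bar\omega$ by $2/\sqrt d$, so
$$\sum_{i=1}^d\big(\Phi(\bar\omega)-\Phi(\overline{\omega^i})\big)^2\le\frac{64a^2}d .$$

The $\chi^2$-divergence between the conditional laws of $\xi$ under $\omega$ and $\omega^i$ is at most $3/d$ times the $i$-th summand. By (B3) and the chain rule over the $T$ calls,
$$\sum_{i=1}^d\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})\le\frac{192a^2T}{d^2}.$$
The average over $i$ of the total variation distances is then at most $\sqrt{96a^2T/d^3}\le\frac12$. By (B4), the expected Hamming error is at least $d/4$. Hence
$$\mathbb E[\mathrm{Regret}_T]\ge\frac a{8d}=\frac1{160}\min\Big\{\frac1d,\sqrt{\frac dT}\Big\}. \tag{6}$$

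To make $\mathcal Y$ finite, assign independent draws of $b$ to $M$ strings and let $P$ be uniform on them. The decoder's calls involve at most $2T$ references. As $M\to\infty$, the probability that two of these are the same string tends to zero, and the $h$ expected utilities converge in probability. Some finite instance therefore attains half of the bound (6).

**Combining the bounds.** If $T\le4h$, then (4) is at least $1/64$. Otherwise $T>4h\ge4\cdot2^d\ge d^3$. In that case (4), (5) and (6) are $\Omega(h/T)$, $\Omega(\sigma\sqrt{h/T})$ and $\Omega(\sqrt{\log h/T})$. The largest of the three is at least a third of their sum. ∎

## Appendix H: Proof of Theorem 3

Let $k=\lceil16T/n\rceil$ and $m=32k$. The utility is the inner product of features in $\mathbb R^m$, with standard basis $e_1,\dots,e_m$. A draw from $P$ is of one of two kinds.

- With probability $1-1/n$ it is *ordinary*. Its feature is $e_a$ for a uniform label $a$.
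- With probability $1/n$ it is *special*. Its feature is $(e_a+e_b)/\sqrt2$ for a uniform pair of distinct labels.

By symmetry, all coordinates of the mean feature equal some $\mu_0\ge1/m$. Ordinary candidates have expected utility $\mu_0$, and special candidates have $\sqrt2\mu_0$.

With probability $(1-1/n)^{n-1}\ge1/e$, exactly one candidate is special. Condition on this event. The index $I$ of that candidate is uniform, and we write $(a,b)$ for its labels. A call that pairs a hypothesis with itself always returns one, so we ignore such calls.

We compare three runs of the decoder. They share the decoder's randomness, the other candidates and all further references. They differ only in the feature of candidate $I$:

- in the *true run* it is $(e_a+e_b)/\sqrt2$;
- in the *ordinary run* it is $e_a$;
- in the *blank run* it is a unit vector orthogonal to all other features.

The blank run is independent of $(a,b)$. The partners of $I$ in its first $k$ calls involving $I$ carry at most $2k$ labels. The probability that $a$ or $b$ is among these labels is at most $4k/m=\frac18$. Outside this event, the three runs agree until a $(k+1)$-st call involving $I$ is issued.

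In the ordinary run, the candidates' features are independent and identically distributed, and they are independent of $I$. This run therefore returns $I$ with probability $1/n$. Each call involves at most two candidates, so by Markov's inequality it makes more than $k$ calls involving $I$ with probability at most $2T/(nk)\le\frac18$.

The true run thus returns $I$ with probability at most $\frac1n+\frac18+\frac18\le\frac34$. It follows that
$$\mathbb E[\mathrm{Regret}_T]\ge\frac1e\cdot\frac14\cdot\frac{\sqrt2-1}{m}=\Omega(\min\{1,n/T\}).\qquad∎$$
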